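# On the Gaussian Rate-Distortion-Perception Function Beyond Gaussian Reconstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate-distortion-perception function (RDPF) of a multivariate Gaussian source under mean squared error (MSE) distortion. The perception metric is the direct Kullback–Leibler (KL) divergence, the squared Hellinger distance, or the geometric Jensen-Shannon (GJS) divergence. For these metrics, Serra, Stavrou and Kountouris compute the best jointly Gaussian test channel, which gives an upper bound. We remove the Gaussian restriction. For the first two metrics, we give an explicit formula that matches the true RDPF up to 1.2 nats and a distortion shift of twenty times the largest source eigenvalue, for every dimension, covariance, distortion and perception level. For the GJS divergence, the RDPF equals Shannon's function at perception levels of at least $\log 2$, and we give a formula with dimension-free error below that level. We then show that, at positive perception levels, the Gaussian bound is strictly suboptimal whenever it exceeds Shannon's function. Lastly, for the first two metrics, we give an explicit iteration that converges to the unrestricted optimum with error $O(\log^2T/T)$ after $T$ steps.

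## I. Introduction

Shannon's rate-distortion function (RDF) measures the rate needed to reproduce a source with a given average error. It places no requirement on the statistics of the reproduction. The RDPF of Blau and Michaeli [2] adds one, by bounding a divergence between the laws of the source and of the reconstruction. Theis and Wagner [3] proved the corresponding coding theorem.

For a Gaussian source under MSE distortion, the RDF is attained by a Gaussian test channel. Whether this remains true under a perception constraint depends on the divergence.

### A. Related Work

Gaussian reconstructions are optimal for the squared Wasserstein-2 distance and for the reverse KL divergence. In these cases the scalar and vector RDPFs are known [1], [4], [5].

Serra, Stavrou and Kountouris [1] also treat the direct KL divergence, the squared Hellinger distance and the GJS divergence. Their main result is an alternating minimization that converges to the optimum over *jointly Gaussian* test channels [1, Problem 2 and Theorem 5], with an $O(1/\sqrt T)$ stationarity bound [1, Theorem 6]. For these three metrics, that optimum is only an upper bound on the RDPF [1, Remark 2]. The scalar bound was extended to $\alpha$-divergences in [6], and the recent tutorial [7] still reports it as an upper bound. We know of no earlier determination of the true function in these cases.

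For finite alphabets, alternating schemes for $f$-divergences appear in [8], and a two-loop method with an $O(1/T)$ outer rate appears in [9]. Those analyses do not cover continuous sources.

### B. Our Approach and Contributions

We solve the multivariate problem of [1] over *all* test channels, in the following senses.

- In Section III-A, we determine the RDPF under the direct KL divergence and the squared Hellinger distance up to dimension-free errors with absolute constants (Theorem 1). The result also covers all Rényi divergences of order at least $1/2$. It yields an expansion in the dimension with bounded remainder (Corollary 1).
- In Section III-B, we treat the GJS divergence, for which the RDPF has a threshold at $\log2$ (Theorem 2).
- In Section III-C, we identify exactly when the bound of [1] is tight, and show that its excess can be linear in the dimension (Theorem 3).
- In Section IV, we give a counterpart of the convergence theorems of [1] whose limit is the true optimum, for the direct KL divergence and the squared Hellinger distance (Theorem 4).

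Theorem 1 and the second part of Theorem 2 are informative when the total distortion is large compared with the largest eigenvalue. They are not exact formulas in fixed dimension. Theorems 3 and 4 apply equally in low dimension.

Several ideas come from earlier work. Our converse builds on the dual form of the RDF [10]. Choosing a coding mode from the source realization, and the shape of the resulting second-order term, come from the study of compression allowing errors by Kostina, Polyanskiy and Verdú [11]. Abbe and Zheng [12] used moment-preserving perturbations to disprove Gaussian optimality in network problems. Theorem 4 uses the relative-smoothness analysis of mirror descent [13], [14], which was applied to Blahut–Arimoto algorithms in [15].

### C. Notation

Logarithms are natural, $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. We put $\Psi(w)=\varphi(\Phi^{-1}(w))$. A measure and its Lebesgue density share a symbol.

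The source is $X\sim p=\mathcal N(0,\Sigma)$ on $\mathbb R^N$, with $\Sigma\succ0$. After a rotation, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$.

## II. Preliminaries on the RDPF and the Divergences

### A. RDPF

A *channel* $\pi$ is a joint law of $X\sim p$ and a square-integrable reconstruction $Y$. We denote the law of $Y$ by $q$ and write

$$I(\pi)=I(X;Y),\qquad \mathrm{MSE}(\pi)=\mathbb E\|X-Y\|^2,\qquad \mathcal L_s(\pi)=I(\pi)+s\,\mathrm{MSE}(\pi).$$

**Definition 1 (RDPF).** For $D>0$ and $P\ge0$,

$$R(D,P)=\inf\{I(\pi):\ \mathrm{MSE}(\pi)\le D,\ d(p\|q)\le P\}.$$

The same infimum over jointly Gaussian channels is denoted by $R^G(D,P)$. This is the quantity studied in [1].

### B. Divergences

Let $\mathrm{BC}(q)=\int\sqrt{dp\,dq}$. The *direct KL divergence* is $D_{\rm KL}(p\|q)$. The *squared Hellinger distance* is $H^2=2(1-\mathrm{BC}(q))$, normalized as in [1, Theorem 4].

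The *GJS divergence* is $\frac12D_{\rm KL}(p\|g)+\frac12D_{\rm KL}(q\|g)$, where $g=\sqrt{pq}/\mathrm{BC}(q)$. Equivalently [17],

$$D_{\rm GJS}(p\|q)=\tfrac14D_{\rm KL}(p\|q)+\tfrac14D_{\rm KL}(q\|p)+\log\mathrm{BC}(q),\tag{1}$$

with value $+\infty$ if either KL term is infinite.

**Definition 2 (Realism weight).** The constraint $d(p\|q)\le P$ has *realism weight* $w\in(0,1)$ if, for every probability measure $q$,

$$q\ge wp\quad\Longrightarrow\quad d(p\|q)\le P\quad\Longrightarrow\quad \mathrm{BC}(q)^2\ge w .$$

The Rényi divergence $D_\alpha(p\|q)$ is nondecreasing in $\alpha$ [16]. Moreover, $D_{1/2}=-2\log\mathrm{BC}$, and $q\ge wp$ means that $D_\infty\le\log(1/w)$. Hence:

- the direct KL divergence, and every $D_\alpha$ with $\alpha\in[\frac12,\infty]$, has $w=e^{-P}$ for $P>0$;
- the squared Hellinger distance has $w=(1-P/2)^2$ for $0<P<2$. For $P\ge2$ its constraint is vacuous.

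### C. The Two Extreme Regimes

For $s>0$, put $\kappa_i=2s\lambda_i$ and $\kappa=2s\lambda_{\max}$. Define

$$\rho_i=\frac{2\kappa_i}{1+\sqrt{1+4\kappa_i^2}},\qquad b_i=\frac{\rho_i}{2(1+\rho_i)},\qquad a_i=\tfrac12\min\{1,\kappa_i\}-b_i ,$$

so that $\kappa_i=\rho_i/(1-\rho_i^2)$. Let

$$F_0(s)=\sum_i\Big[\tfrac12\log\tfrac1{1-\rho_i^2}+2b_i\Big],\qquad F_\infty(s)=\tfrac12\sum_i\big[\log^+\kappa_i+\min\{1,\kappa_i\}\big].$$

In this notation, the perfect-realism function [1], [5] and Shannon's RDF are

$$R_0(D)=\sup_{s>0}\{F_0(s)-sD\},\qquad R_\infty(D)=\sup_{s>0}\{F_\infty(s)-sD\}.$$

They satisfy $R_\infty\le R\le R^G\le R_0$.

We also use $\Delta=F_0-F_\infty$ and the quadratic forms

$$U(x)=\sum_ia_i\Big(\frac{x_i^2}{\lambda_i}-1\Big),\qquad V(x)=\sum_ib_i\Big(\frac{x_i^2}{\lambda_i}-1\Big).$$

Under $p$, these are centered, with variances $\sigma^2(s)=2\sum_ia_i^2$ and $v(s)=2\sum_ib_i^2$. We omit $s$ when it is fixed.

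## III. RDPF for Vector-Valued Gaussian Sources with Arbitrary Reconstructions

### A. Direct KL Divergence and Squared Hellinger Distance

For real $D$, define

$$\widetilde R_w(D)=\sup_{s>0}\big\{wF_0(s)+(1-w)F_\infty(s)-\Psi(w)\,\sigma(s)-sD\big\}.\tag{2}$$

This is a maximization over one scalar, and each evaluation of the objective takes $O(N)$ operations.

**Theorem 1 (Unrestricted RDPF).** *Suppose that the perception constraint has realism weight $w$. Then, for all $N$, $\Sigma\succ0$ and $D>0$,*

$$\widetilde R_w(D+20\lambda_{\max})-1.2\ \le\ R(D,P)\ \le\ \widetilde R_w(D-\lambda_{\max})+1.2 .$$

*Proof:* See Appendix B.

**Remark 1 (Test channel).** The upper bound is built from channels with two modes. On the fraction $w$ of source vectors with the largest values of $U$, the reconstruction has law exactly $p$. On the remaining vectors, Shannon's test channel is used. The term $\Psi(w)\sigma(s)$ is the gain from choosing the mode according to the source.

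**Corollary 1 (Expansion in the dimension).** *Fix $w\in(0,1)$, $\delta>0$ and $0<\lambda_-\le\lambda_+$. In the setting of Theorem 1, suppose that all $\lambda_i$ lie in $[\lambda_-,\lambda_+]$ and that $\delta\le D/\operatorname{Tr}\Sigma\le1+w-\delta$. Let $s^*$ be the unique solution of*

$$D=\sum_i\Big[2w\lambda_i(1-\rho_i)+(1-w)\min\big\{\lambda_i,\tfrac1{2s}\big\}\Big].\tag{3}$$

*Then, uniformly as $N\to\infty$, with all parameters evaluated at $s^*$,*

$$R(D,P)=\sum_i\Big[\frac w2\log\frac1{1-\rho_i^2}+\frac{1-w}2\log^+\kappa_i\Big]-\Psi(w)\,\sigma+O(1).\tag{4}$$

*Proof:* See Appendix C.

### B. Geometric Jensen-Shannon Divergence

For $0<P<\log2$, define

$$m(P)=\sup\Big\{\int z\,\nu(dz):\ D_{\rm GJS}(\mathcal N(0,1)\|\nu)\le P\Big\},$$

where $\nu$ ranges over probability measures on $\mathbb R$. This constant does not depend on $N$, $\Sigma$ or $D$. Put

$$\widehat R_P(D)=\sup_{s>0}\big\{F_0(s)-m(P)\sqrt{v(s)}-sD\big\}.$$

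**Theorem 2 (RDPF under $D_{\rm GJS}$).** *Let $d=D_{\rm GJS}$. For all $N$, $\Sigma\succ0$ and $D>0$, the following hold.*

*(i) If $P\ge\log2$, then $R(D,P)=R_\infty(D)$.*

*(ii) If $0<P<\log2$, then $m(P)<\infty$ and, for a constant $C_P$ depending only on $P$,*

$$\widehat R_P(D)-C_P\ \le\ R(D,P)\ \le\ \widehat R_P(D-C_P\lambda_{\max})+C_P .$$

*Proof:* See Appendix D.

**Remark 2 (Sharpness of the threshold).** Since $v\le N/8$, part (ii) gives $R(D,P)\ge R_0(D)-m(P)\sqrt{N/8}-C_P$. In high dimension, the rate per component therefore drops at $P=\log2$ from its perfect-realism value to Shannon's value.

### C. Suboptimality of Gaussian Reconstructions

**Theorem 3 (Tightness of the Gaussian bound).**

*(i) Let $d$ be the direct KL divergence, $H^2$ or $D_{\rm GJS}$. For all $N\ge1$, $\Sigma\succ0$ and $D,P>0$,*

$$R^G(D,P)=R(D,P)\quad\Longleftrightarrow\quad R^G(D,P)=R_\infty(D).$$

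*(ii) If the constraint has realism weight $w$, then*

$$R^G(D,P)\ge R_0(D)-\sqrt{\tfrac N2\log\tfrac1w}.$$

*In the setting of Corollary 1, $R^G(D,P)-R(D,P)\ge cN$ for some $c>0$ and all large $N$.*

*Proof:* See Appendix E.

## IV. Computation of the Unrestricted RDPF

In this section, $d$ is the direct KL divergence, for which we set $\alpha=1$, or $H^2$, for which we set $\alpha=\frac12$. As in [1], we fix Lagrangian multipliers $s,t>0$. Define

$$J(\pi)=\mathcal L_s(\pi)+t\,d(p\|q),\qquad J^*(s,t)=\inf_\pi J(\pi),$$

where the infimum is over all channels. By convexity, $R(D,P)=\sup_{s,t>0}\{J^*(s,t)-sD-tP\}$ for $D,P>0$.

Let $Kg(x)=\int g(y)e^{-s\|x-y\|^2}dy$. Let $\chi(z)=e^z$ for $z\le1$ and $\chi(z)=ez$ for $z>1$.

**Algorithm 1.** The inputs are $s,t>0$ and an integer $T\ge2$.

1. Set $L=1+t+s(3\operatorname{Tr}\Sigma+4\lambda_{\max}\log T)$, $\epsilon=(t/L)^{1/\alpha}$ and $g_0=p$.
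2. For $n=0,\dots,T$, compute
$$k_n=K\Big(\frac p{Kg_n}\Big),\qquad q_n=g_nk_n,\qquad g_{n+1}=g_n\,k_n^{1/L}\,\chi\Big(\frac tL\Big(\frac p{q_n}\Big)^{\alpha}\Big).$$
The $n$-th channel is $\pi_n(x,y)=p(x)g_n(y)e^{-s\|x-y\|^2}/Kg_n(x)$, and its output density is $q_n$.
3. Set $\nu=(\epsilon p-q_T)_+$ and return $\hat\pi=(\pi_T+p\otimes\nu)/(1+\int\nu)$.

**Theorem 4 (Convergence and rate).** *For all $N$, $\Sigma\succ0$ and $s,t>0$, Algorithm 1 is well defined, and*

$$0\le J(\hat\pi)-J^*(s,t)\le\frac LT\Big(2L+\frac N2\log T+\frac{3\operatorname{Tr}\Sigma}{\lambda_{\min}}\Big)=O\Big(\frac{\log^2T}T\Big).$$

*Proof:* See Appendix F.

**Remark 3 (Scope).** Each iteration uses two Gaussian convolutions and pointwise operations, with no inner optimization. The theorem counts exact convolutions and does not analyze their discretization. Since the iterates are functions on $\mathbb R^N$, the algorithm is intended for low dimension. It does not cover $D_{\rm GJS}$.

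## V. A Worked Example

Let $\Sigma=I$ and $D=N$, so that $R_\infty(D)=0$ and $R_0(D)=\frac N2\log\frac43$. For every $w$, equation (3) is solved by $s^*=\frac13$, with $\rho_i=\frac12$ and $a_i=\frac16$.

Under the direct KL divergence with fixed $P>0$, Corollary 1 and Theorem 3 give

$$R(N,P)=e^{-P}\,\frac N2\log\frac43-\Psi(e^{-P})\sqrt{\frac N{18}}+O(1),\qquad R^G(N,P)=\frac N2\log\frac43-O(\sqrt N).$$

Thus the best Gaussian channel asymptotically uses $e^P$ times the necessary rate.

Under the GJS divergence, $R(N,P)=\frac N2\log\frac43-O(\sqrt N)$ for each $P<\log2$, whereas $R(N,P)=0$ for $P\ge\log2$.

## Appendix A. Useful Results on Gaussian Test Channels

Fix $s>0$. Let $r=\mathcal N\big(0,\operatorname{diag}((\lambda_i-\frac1{2s})_+)\big)$, and define

$$\imath_0(x,y)=F_0+V(x)+V(y)-s\|x-y\|^2,$$

$$\imath_\infty(x,y)=F_\infty+V(x)+U(x)-s\|x-y\|^2 .$$

**Lemma 1.** *(i) Both $Q_0(dy|x)=e^{\imath_0}p(dy)$ and $Q_\infty(dy|x)=e^{\imath_\infty}r(dy)$ are probability kernels, and $Q_0(\cdot|x)=\bigotimes_i\mathcal N(\rho_ix_i,(1-\rho_i^2)\lambda_i)$. For every $y$,*

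$$\int e^{\imath_0}p(dx)=1,\qquad\int e^{\imath_\infty}p(dx)\le1.$$

*(ii) We have $0<a_i<0.31$, $0<b_i<\frac14$, $\sigma^2\le3v$ and $v\le\kappa\Delta$.*

*Proof:* We work in one coordinate, with $\xi=x_i/\sqrt{\lambda_i}$, $\eta=y_i/\sqrt{\lambda_i}$ and $\rho=\rho_i$.

(i) The $i$-th term of $\imath_0$ equals

$$-\tfrac12\log(1-\rho^2)-\frac{(\eta-\rho\xi)^2}{2(1-\rho^2)}+\frac{\eta^2}2 .$$

Together with the symmetry of $\imath_0$, this proves the claims about $\imath_0$.

If $\kappa_i>1$, the $i$-th factor of $e^{\imath_\infty}$ is the density ratio of $\mathcal N(\eta,1/\kappa_i)$ to $\mathcal N(0,1)$ at $\xi$. It has mean one both for $\xi\sim\mathcal N(0,1)$ and for $\eta\sim\mathcal N(0,1-1/\kappa_i)$. If $\kappa_i\le1$, the factor is $e^{\kappa_i\xi\eta-\kappa_i\eta^2/2}$. It equals one at $\eta=0$, and its mean over $\xi$ is $e^{(\kappa_i^2-\kappa_i)\eta^2/2}\le1$.

(ii) The bounds on $b_i$ are immediate. Let $\rho_*=(\sqrt5-1)/2$, so that $\kappa_i\le1$ if and only if $\rho\le\rho_*$. Then

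$$\Big(a_i,\frac{a_i}{b_i}\Big)=\begin{cases}\Big(\dfrac{\rho^2}{2(1-\rho^2)},\dfrac\rho{1-\rho}\Big),&\rho\le\rho_*,\\[2ex]\Big(\dfrac1{2(1+\rho)},\dfrac1\rho\Big),&\rho\ge\rho_*.\end{cases}$$

Both entries are largest at $\rho_*$. Hence $a_i\le\rho_*/2<0.31$ and $(a_i/b_i)^2\le\rho_*^{-2}<3$.

The $i$-th term of $F_\infty$ is $\min_{0<\theta\le1}\frac12(\kappa_i\theta-\log\theta)$. Taking $\theta=1-\rho^2$ shows that the $i$-th term of $\Delta$ is at least $\frac\rho{1+\rho}-\frac\rho2=2b_i^2/\kappa_i$. Summing gives $v\le\kappa\Delta$. ∎

In the next lemma, $\mathcal L_s$ is defined by the same formula for couplings with any first marginal.

**Lemma 2.** *(i) Every channel satisfies $\mathcal L_s(\pi)\ge F_0+\int V\,dq$.*

*(ii) If $D_{\rm KL}(\mu\|p)<\infty$, there is a coupling of $\mu$ and $p$, in either order, with*

$$\mathcal L_s\le F_0+\int V\,d\mu+\kappa D_{\rm KL}(\mu\|p).$$

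*Proof:* (i) The Donsker–Varadhan inequality gives

$$I(\pi)\ge\int g\,d\pi-\log\int e^g\,d(p\otimes q)\tag{5}$$

for every $\pi$-integrable $g$. Take $g=\imath_0$.

(ii) Talagrand's inequality [18] states that there is a coupling of $X'\sim\mu$ and $X\sim p$ with $\sum_i\mathbb E(X_i'-X_i)^2/\lambda_i\le2D_{\rm KL}(\mu\|p)$. Draw $Y$ from $Q_0(\cdot|X)$, so that $Y\sim p$. Then

$$I(X';Y)=\mathbb E\,\imath_0(X',Y)+\mathbb E\,D_{\rm KL}\big(P_{Y|X'}\|Q_0(\cdot|X')\big).$$

By convexity, the last term is at most

$$\mathbb E\,D_{\rm KL}\big(Q_0(\cdot|X)\|Q_0(\cdot|X')\big)=\sum_i\frac{\rho_i\kappa_i}{2\lambda_i}\mathbb E(X_i-X_i')^2\le\kappa D_{\rm KL}(\mu\|p).$$

Adding $s\,\mathbb E\|X'-Y\|^2$ proves the bound. The order does not matter because $\mathcal L_s$ is symmetric. ∎

**Lemma 3 (Normal approximation).** *Let $S=\sum_ic_i(\xi_i^2-1)$, where the $\xi_i$ are independent standard normal variables and $0<c_i\le0.31$. Let $\omega^2=2\sum_ic_i^2$, and let $\zeta$ be the increasing function of $S$ that is standard normal. Then, for an absolute constant $C_0$,*

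$$\mathbb E|S-\omega\zeta|\le\tfrac12,\qquad\mathbb E\,e^{|S-\omega\zeta|/C_0}\le2 .$$

*Proof:* We use the following result of Ledoux, Nourdin and Peccati [19, Sec. 3.2], in dimension one. Suppose that $W$ is centered, has all moments, and satisfies $\mathbb E[Wg(W)]=\mathbb E[\tau(W)g'(W)]$ for smooth test functions $g$. Then, for $k\ge1$, the Wasserstein distance of order $k$ between $W$ and $Z$ is at most $\|Z\|_k\|\tau(W)-1\|_k$.

Gaussian integration by parts gives $\mathbb E[Sg(S)]=\mathbb E[\Theta g'(S)]$, with $\Theta=2\sum_ic_i^2\xi_i^2$. So the result applies to $W=S/\omega$ with $\tau(W)=\mathbb E[\Theta|S]/\omega^2$. The monotone coupling is optimal for every $k$, and hence

$$\|S-\omega\zeta\|_k\le\|Z\|_k\,\|\Theta-\omega^2\|_k/\omega .\tag{6}$$

We have $\mathbb E\Theta=\omega^2$ and $\operatorname{Var}\Theta=8\sum_ic_i^4\le(0.62\,\omega)^2$. For $k=1$, the right side of (6) is therefore at most $0.62\sqrt{2/\pi}<\frac12$.

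For general $k$, use $\|Z\|_k\le\sqrt k$ and Bernstein's inequality in the form

$$\Big\|\sum_i\beta_i(\xi_i^2-1)\Big\|_k\le C\big(\sqrt k\,\|\beta\|_2+k\|\beta\|_\infty\big).$$

If $\omega\ge\sqrt k$, the right side of (6) is at most $C\sqrt k(\sqrt k+k/\omega)\le2Ck$. If $\omega<\sqrt k$, then $\|S\|_k+\omega\|Z\|_k\le(2C+1)k$. Thus $\|S-\omega\zeta\|_k\le(2C+1)k$ for all $k$. Expanding the exponential finishes the proof. ∎

For a class $\mathcal H$ of channels, let $\mathcal A(\mathcal H)$ be the closure of the set of pairs $(D',R')$ such that $D'\ge\mathrm{MSE}(\pi)$ and $R'\ge I(\pi)$ for some $\pi\in\mathcal H$.

**Lemma 4 (Duality).** *Suppose that $\mathcal A(\mathcal H)$ is convex and that $\inf_{\mathcal H}\mathcal L_s\le G(s)$ for all $s>0$. Then, for $D'<D$,*

$$\inf\{I(\pi):\pi\in\mathcal H,\ \mathrm{MSE}(\pi)\le D\}\le\sup_{s>0}\{G(s)-sD'\}.$$

*Proof:* Let $R'$ be the right side, which we may assume is finite. It suffices to show that $(D',R')\in\mathcal A(\mathcal H)$. Otherwise, a linear form with nonnegative coefficients strictly separates this point from $\mathcal A(\mathcal H)$. Since $\mathcal A(\mathcal H)\subset[0,\infty)^2$, the separation survives a small increase of both coefficients. Then $R'+sD'<\inf_{\mathcal H}\mathcal L_s\le G(s)$ for some $s>0$, contradicting the definition of $R'$. ∎

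## Appendix B. Proof of Theorem 1

Fix $s>0$ and put $z=\Phi^{-1}(1-w)$, so that $\mathbb P(Z\ge z)=w$ and $\varphi(z)=\Psi(w)$. Write

$$\widetilde F=F_\infty+w\Delta-\sigma\varphi(z),$$

so that the objective in (2) is $\widetilde F-sD$. The next lemma is the only step of the converse that uses the perception constraint.

**Lemma 5.** *Let $M=\Delta-\sigma z$. If $\mathrm{BC}(q)^2\ge w$, then*

$$E:=\int(M+V)_+\,dq\ \ge\ wM-10\kappa .$$

*Proof:* We may assume that $wM>10\kappa$, and in particular that $M>0$. Put $\varepsilon=v/M^2$ and $B=\{V>-2M/3\}$.

For $\theta\ge0$, as in [20],

$$\int e^{-\theta V}dp=\prod_ie^{\theta b_i}(1+2\theta b_i)^{-1/2}\le e^{\theta^2v/2}.$$

Chernoff's bound then gives $\sqrt{p(B^c)}\le e^{-1/(9\varepsilon)}\le9\varepsilon/e\le3.5\,\varepsilon$.

The polynomial $1-y+3y^2$ is positive on $\mathbb R$, and it dominates $1/(1+y)$ for $y>-\frac23$. Taking $y=V/M$ gives $\int_B(M+V)^{-1}dp\le(1+3\varepsilon)/M$. The Cauchy–Schwarz inequality, applied on $B$ and on $B^c$, now yields

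$$\sqrt w\le\mathrm{BC}(q)\le\sqrt{E(1+3\varepsilon)/M}+3.5\,\varepsilon .$$

Therefore

$$E\ge M\frac{(\sqrt w-3.5\varepsilon)_+^2}{1+3\varepsilon}\ge M\big(w-7\sqrt w\,\varepsilon-3w\varepsilon\big)\ge wM-\frac{10\sqrt w\,v}M .$$

It remains to prove that $\sqrt w\,v\le\kappa M$. If $z\le0$, this follows from $v\le\kappa\Delta\le\kappa M$.

If $z>0$, then $w<\frac12$ and $wz^2\le\frac12z^2e^{-z^2/2}\le1/e$. By Lemma 1(ii) and the assumption $\kappa<wM/10$,

$$v\le\kappa M+\kappa z\sqrt{3v}\le\kappa M+\frac v8+6\kappa^2z^2\le\Big(1+\frac{0.6}e\Big)\kappa M+\frac v8 .$$

Hence $v\le1.4\,\kappa M\le\kappa M/\sqrt w$. ∎

**Converse.** Let $\pi$ satisfy the perception constraint. By Lemma 1(i), the function $g=\max\{\imath_0,\imath_\infty\}$ satisfies $\int e^gp(dx)\le2$ for all $y$. Since $U(X)$ and $V(X)$ are centered, (5) gives

$$\mathcal L_s(\pi)\ge F_\infty+\mathbb E\big(\Delta+V(Y)-U(X)\big)_+-\log2 .$$

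We separate $X$ from $Y$ using

$$\big(\Delta+V(Y)-U(X)\big)_+\ge\big(M+V(Y)\big)_+-\big(U(X)-\sigma z\big)_+ .$$

Lemma 5 bounds the mean of the first term. For the second, Lemma 3 gives

$$\mathbb E(U(X)-\sigma z)_+\le\sigma\,\mathbb E(Z-z)_++\tfrac12=\sigma\varphi(z)-\sigma zw+\tfrac12 .$$

Combining these bounds,

$$\mathcal L_s(\pi)\ge\widetilde F-10\kappa-\tfrac12-\log2\ge\widetilde F-20s\lambda_{\max}-1.2 .$$

If $\mathrm{MSE}(\pi)\le D$, then $I(\pi)\ge\mathcal L_s(\pi)-sD$. Taking the supremum over $s$ proves the lower bound.

**Achievability.** Let $\zeta$ be associated with $U(X)$ as in Lemma 3, and let $A=\{\zeta\ge z\}\subset\mathbb R^N$. Then $p(A)=w$ and $\int_AU\,dp\ge\sigma\varphi(z)-\frac12$.

Given $X\in A$, use the coupling of Lemma 2(ii) with $\mu=p(\cdot|A)$, for which $D_{\rm KL}(\mu\|p)=\log(1/w)$. The conditional law of $Y$ is $p$, so $q\ge wp$.

Given $X\notin A$, draw $Y$ from $Q_\infty(\cdot|X)$. Comparing the conditional output law with $r$ shows that the conditional mutual information is at most $\mathbb E[\imath_\infty(X,Y)\mid X\notin A]$.

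Since $I(X;Y)\le\log2+I(X;Y\mid\mathbf 1_A(X))$, we obtain

$$\begin{aligned}\mathcal L_s(\pi)&\le\log2+wF_0+\int_AV\,dp+\kappa w\log\tfrac1w+(1-w)F_\infty+\int_{A^c}(V+U)\,dp\\&\le\log2+F_\infty+w\Delta-\int_AU\,dp+\frac\kappa e\\&\le\widetilde F+\tfrac2es\lambda_{\max}+1.2 .\end{aligned}$$

The class $\mathcal H=\{\pi:q\ge wp\}$ is convex, and its members satisfy the perception constraint. Mutual information is convex in the channel, so $\mathcal A(\mathcal H)$ is convex. Lemma 4 with $D'=D-(1-2/e)\lambda_{\max}$ proves the upper bound. ∎

## Appendix C. Proof of Corollary 1

Constants here depend only on $w$, $\delta$ and $\lambda_\pm$. Let $\bar F=wF_0+(1-w)F_\infty$. The right side of (3) is $\bar F'(s)$. Divided by $\operatorname{Tr}\Sigma$, it decreases strictly from $1+w$ to $0$, and both limits are uniform over the allowed spectra. So $s^*$ is unique and stays in a fixed compact subset of $(0,\infty)$.

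The sum in (4) equals $\bar R=\bar F(s^*)-s^*D$. Choosing $s=s^*$ in the lower bound of Theorem 1 gives $R(D,P)\ge\bar R-\Psi(w)\sigma(s^*)-O(1)$.

For the upper bound, put $h=|s-s^*|$ and note that

$$\frac{d\rho_i}{d\kappa_i}=\frac{(1-\rho_i^2)^2}{1+\rho_i^2}\in(0,1).$$

Hence $F_0''=-4\sum_i\lambda_i^2\,d\rho_i/d\kappa_i\le-c_1N$ on $(0,s^*+1]$. As $F_0$ and $F_\infty$ are concave,

$$\bar F(s)-sD\le\bar R-c_2N\min\{h^2,h\}\qquad\text{for all }s>0.$$

Each $a_i$ is a difference of two nondecreasing $\frac12$-Lipschitz functions of $\kappa_i$. Thus $|\sigma(s)-\sigma(s^*)|\le\sqrt{2N}\lambda_+h$. The upper bound of Theorem 1 becomes

$$R(D,P)\le\bar R-\Psi(w)\sigma(s^*)+O(1)+\sup_{h\ge0}\big\{c_3\sqrt N\,h-c_2N\min\{h^2,h\}\big\}.$$

For large $N$, the supremum is at most $c_3^2/(4c_2)$. ∎

## Appendix D. Proof of Theorem 2

**Part (i).** By continuity of $R_\infty$, there is a channel with $\mathrm{MSE}<D$ and rate arbitrarily close to $R_\infty(D)$. After quantizing its output, we may assume that $Y$ takes finitely many values $y_j$, with probabilities $\beta_j>0$.

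Take disjoint balls $B_j$ of radius $\delta$ around the points $y_j$. For small $\theta>0$, choose $A_j\subset B_j$ with $p(A_j)=\theta\beta_j$, and put $A=\bigcup_jA_j$. Replace $Y=y_j$ by a fresh sample, drawn from $p(\cdot|A_j)$ with probability $1-\theta$ and from $p(\cdot|A^c)$ otherwise.

The rate does not increase, and the MSE stays below $D$ when $\delta$ and $\theta$ are small. The source law and the new output law are

$$p=\theta\,p(\cdot|A)+(1-\theta)\,p(\cdot|A^c),\qquad q=(1-\theta)\,p(\cdot|A)+\theta\,p(\cdot|A^c).$$

Their normalized geometric mean is the equal mixture of $p(\cdot|A)$ and $p(\cdot|A^c)$. Hence

$$D_{\rm GJS}(p\|q)=\log2+\theta\log\theta+(1-\theta)\log(1-\theta)<\log2 .$$

This proves $R(D,P)\le R_\infty(D)$. The reverse inequality always holds.

**Part (ii).** Suppose that $D_{\rm GJS}(p\|q)\le P<\log2$. The arithmetic mean minimizes $D_{\rm KL}(p\|g)+D_{\rm KL}(q\|g)$ over $g$. Using this and $\log(1+x)\le\sqrt x$,

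$$P\ge\log2-\tfrac12\int\Big[p\log\Big(1+\frac qp\Big)+q\log\Big(1+\frac pq\Big)\Big]\ge\log2-\mathrm{BC}(q).$$

By (1), it follows that

$$D_{\rm KL}(q\|p)\le K_P:=4P-4\log(\log2-P).\tag{7}$$

In dimension one, (7) and Talagrand's inequality give $m(P)\le\sqrt{2K_P}$.

Fix $s$, and let $\zeta=\zeta(x)$ be associated with $V(X)$ as in Lemma 3. That lemma, (7) and the Donsker–Varadhan inequality give

$$\int|V-\sqrt v\,\zeta|\,dq\le C_0(K_P+\log2)=:C_1 .\tag{8}$$

*Converse.* Write $q=up$. By (1), $D_{\rm GJS}(p\|q)$ depends only on the law of $u(X)$. Let $u^\uparrow$ be a nondecreasing function such that $u^\uparrow(Z)$ has this law. Then $u^\uparrow\varphi$ is admissible in the definition of $m(P)$. Since $-\zeta(X)$ is standard normal, the Hardy–Littlewood rearrangement inequality gives

$$-\int\zeta\,dq\le\mathbb E[Z\,u^\uparrow(Z)]\le m(P).$$

By Lemma 2(i) and (8), $\mathcal L_s(\pi)\ge F_0-m(P)\sqrt v-C_1$. This proves the lower bound.

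*Achievability.* Choose an admissible density $h\varphi$ with mean at least $m(P)-N^{-1/2}$. Let $\mathcal H$ consist of the channels with $q=up$ such that $u(X)$ has the law of $h(Z)$. All of them satisfy the perception constraint.

For each $s$, apply Lemma 2(ii) with output law $h(-\zeta)p$. Using (7), (8) and $v\le N$, we get

$$\inf_{\mathcal H}\mathcal L_s\le F_0-m(P)\sqrt v+1+C_1+2K_Ps\lambda_{\max}.$$

The upper bound follows from Lemma 4 with $D'=D-\lambda_{\max}$, provided that $\mathcal A(\mathcal H)$ is convex.

To check this, let $\pi$ be the equal mixture of two channels in $\mathcal H$, with density ratios $u_1$ and $u_2$. Partition $\mathbb R^N$ into cubes of diameter $\delta$. On each cube $B$, the measure $p(\cdot|B)$ is atomless. We can therefore define $u$ on $B$ so that its law under $p(\cdot|B)$ is the average of the laws of $u_1$ and $u_2$ under $p(\cdot|B)$.

Then $u(X)$ has the law of $h(Z)$, and $up$ gives each cube the same mass as the output law of $\pi$. Redraw $Y$ from $up$ conditioned on the cube containing $Y$. The resulting channel lies in $\mathcal H$, its rate is at most $I(\pi)$, and its output has moved by at most $\delta$. Letting $\delta\to0$ shows that the closed set $\mathcal A(\mathcal H)$ is midpoint convex, and hence convex. ∎

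## Appendix E. Proof of Theorem 3

**Part (i).** If $R^G=R_\infty$, then $R=R^G$ because $R_\infty\le R\le R^G$. Suppose now that $\gamma=R^G(D,P)-R_\infty(D)>0$. For $H^2$, this forces $P<2$.

*A Gaussian minimizer.* Parametrized by their first two moments, the Gaussian channels with $\mathrm{MSE}\le D$ form a compact set. Both $I$ and $d$ are lower semicontinuous on it. For $D_{\rm GJS}$, this holds because its Gaussian closed form is continuous and diverges as $q$ degenerates. So $R^G$ is attained by some $\pi$. The perception constraint makes its output law $q$ nondegenerate. Since $I(\pi)<\infty$, the joint law $\pi$ is nondegenerate too.

*A Gaussian perturbation that lowers the rate.* Let $\pi_{\rm Sh}$ attain $R_\infty(D)$. Let $\pi^\delta$ be the Gaussian channel with the same first two moments as $(1-\delta)\pi+\delta\pi_{\rm Sh}$, and let $q^\delta$ be its output law. For a Gaussian source and given first two joint moments, the Gaussian channel minimizes mutual information. Hence

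$$\mathrm{MSE}(\pi^\delta)\le D,\qquad I(\pi^\delta)\le R^G-\gamma\delta .\tag{9}$$

If $q=p$, then $\pi^\delta$ is feasible for small $\delta$ because $P>0$, contradicting minimality. So $\ell=\log(q/p)$ is a nonconstant polynomial.

*A non-Gaussian perturbation that lowers the divergence.* For the direct KL divergence, $H^2$ and $D_{\rm GJS}$, the first variation of $d(p\|\cdot)$ at $q$ is, respectively,

$$\psi=-e^{-\ell},\qquad\psi=-e^{-\ell/2},\qquad\psi=\tfrac14(\ell+1-e^{-\ell})+\frac{e^{-\ell/2}}{2\,\mathrm{BC}(q)} .$$

In each case, $\psi$ is a polynomial plus a nonzero combination of $e^{-\ell}$ and $e^{-\ell/2}$. On a line where $\ell$ is nonconstant, this combination is not identically zero. At either end of the line it tends to zero or grows faster than any polynomial. So $\psi$ is not a polynomial, and by analyticity it does not agree with one on any ball.

Let $B$ be a ball of unit volume, and let $\Pi$ be the projection in $L^2(B)$ onto polynomials of degree at most two. Put $k=(\Pi\psi-\psi)\mathbf 1_B$. This function is bounded and orthogonal to those polynomials, and $\int\psi k=-\int k^2<0$.

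For small $\delta$ and $\varepsilon$, the function

$$\pi^{\delta,\varepsilon}(x,y)=\pi^\delta(x,y)+\varepsilon\,\mathbf 1_B(x)k(y)$$

is a probability density with marginals $p$ and $q^\delta+\varepsilon k$. It has the same first two moments as $\pi^\delta$, and hence the same MSE. Since $\log\frac{\pi^\delta}{p\otimes q^\delta}$ is a polynomial of degree at most two,

$$I(\pi^{\delta,\varepsilon})\le D_{\rm KL}(\pi^{\delta,\varepsilon}\|p\otimes q^\delta)=I(\pi^\delta)+D_{\rm KL}(\pi^{\delta,\varepsilon}\|\pi^\delta)=I(\pi^\delta)+O(\varepsilon^2),\tag{10}$$

uniformly for small $\delta$.

*Combining the two.* Each integral in $d(p\|q^\delta+\varepsilon k)$ is a Gaussian closed form plus a smooth correction integrated over $B$. So this function of $(\delta,\varepsilon)$ is continuously differentiable near the origin. Its derivative in $\varepsilon$ at the origin is $\int\psi k<0$.

Take $\varepsilon=C\delta$ with $C$ large and fixed. For small $\delta>0$, the perception constraint then holds. By (9) and (10), the rate is at most $R^G-\gamma\delta+O(\delta^2)<R^G$.

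**Part (ii).** Let $q$ be Gaussian with $\mathrm{BC}(q)^2\ge w$. Let $S$ be the covariance of $\Sigma^{-1/2}Y$, with eigenvalues $c_j$. A nonzero mean only decreases $\mathrm{BC}$, so

$$w\le\prod_j\frac{2\sqrt{c_j}}{1+c_j}=\prod_j\Big(1-\frac{(1-\sqrt{c_j})^2}{1+c_j}\Big)\le\exp\Big(-\tfrac18\sum_j(1-c_j)_+^2\Big).$$

Since $\|b\|_2\le\sqrt N/4$,

$$\int V\,dq\ge\operatorname{Tr}[\operatorname{diag}(b)(S-I)]\ge-\|b\|_2\Big(\sum_j(1-c_j)_+^2\Big)^{1/2}\ge-\sqrt{\tfrac N2\log\tfrac1w}.$$

Lemma 2(i) and a supremum over $s$ give the first claim.

In the setting and notation of Appendix C, $R_0(D)\ge F_0(s^*)-s^*D=\bar R+(1-w)\Delta(s^*)$. Moreover, $\Delta(s^*)\ge v/\kappa$ is at least a positive constant times $N$, while $R(D,P)\le\bar R+O(1)$. The second claim follows. ∎

## Appendix F. Proof of Theorem 4

For $q=up$ we have $d(p\|q)=\int f(u)\,dp$, where $f(1)=0$ and $f'(u)=-u^{-\alpha}$. Define $\tilde f$ by

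$$\tilde f(1)=0,\qquad t\tilde f'(u)=-L\log\chi(tu^{-\alpha}/L),$$

and extend it continuously to $u=0$. Direct differentiation shows that

$$\tilde f\le f,\qquad\tilde f=f\text{ on }[\epsilon,\infty),\qquad t\tilde f'(\epsilon)=-L,\qquad0\le t\tilde f''(u)\le L/u .\tag{11}$$

Let $\tilde J$ be $J$ with $f$ replaced by $\tilde f$, and put $u_n=q_n/p$. We show that the iteration is mirror descent for $\tilde J$, and then return to $J$.

**Step 1: Integrability.** We claim that each $g_n$ is positive and even, that $|\log g_n|$ grows at most quadratically, and that

$$\int g_n(y)e^{-s(1-1/L)\|y\|^2}dy<\infty.\tag{12}$$

This is true for $g_0$. Assume it for $g_n$. In this step, constants may depend on $n$.

Every even $g\ge0$ satisfies $Kg(x)\ge Kg(0)e^{-s\|x\|^2}$, because $\cosh\ge1$. Also, (12) and the inequality $2\langle x,y\rangle\le2L\|x\|^2+\|y\|^2/(2L)$ give

$$\int g_n(y)\,e^{-s\|x-y\|^2+s\|y\|^2/(2L)}dy\le Ce^{2Ls\|x\|^2}.$$

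So $|\log Kg_n|$ grows at most quadratically. By Jensen's inequality, the same two bounds give $\mathbb E_{\pi_n}[\|Y\|^2\mid X=x]\le C(1+\|x\|^2)$.

The lower bound on $Kg$, applied to $p/Kg_n$ and to $g_n$, gives

$$c\,e^{-s\|y\|^2}\le k_n(y)\le C\int e^{2s\langle x,y\rangle}p(dx).$$

Hence $|\log k_n|$, $|\log u_n|$ and $|\log g_{n+1}|$ grow at most quadratically. Finally, $\chi(tu^{-\alpha}/L)\le e(1+1/u)$ implies

$$g_{n+1}\le e(q_n+p)\,k_n^{-(1-1/L)}\le C(q_n+p)\,e^{s(1-1/L)\|y\|^2}.$$

This proves (12) for $g_{n+1}$. Positivity and evenness are preserved, so the claim holds.

**Step 2: Descent.** Let $\mathcal C$ be the class of channels with $D_{\rm KL}(\pi\|p\otimes p)<\infty$. By Step 1, each $\pi_n$ lies in $\mathcal C$, and all integrals below are finite for $\pi\in\mathcal C$. Define

$$G_n(x,y)=-\log Kg_n(x)-\log k_n(y)+t\tilde f'(u_n(y)),\qquad\ell_n(\pi)=\tilde J(\pi_n)+\int G_n\,d(\pi-\pi_n).$$

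The first two terms of $G_n$ sum to $\log\frac{\pi_n}{p\otimes q_n}+s\|x-y\|^2$. Therefore

$$\tilde J(\pi)-\ell_n(\pi)=D_{\rm KL}(\pi\|\pi_n)-D_{\rm KL}(q\|q_n)+t\int\big[\tilde f(u)-\tilde f(u_n)-\tilde f'(u_n)(u-u_n)\big]dp .$$

By (11), the last term lies between $0$ and $L\,D_{\rm KL}(q\|q_n)$. Data processing and $L\ge1$ then give

$$\ell_n(\pi)\le\tilde J(\pi)\le\ell_n(\pi)+L\,D_{\rm KL}(\pi\|\pi_n).$$

By the update rule, $\log(\pi_{n+1}/\pi_n)+G_n/L$ depends only on $x$. Hence $\ell_n(\pi)+L[D_{\rm KL}(\pi\|\pi_n)-D_{\rm KL}(\pi\|\pi_{n+1})]$ is constant on $\mathcal C$. Comparing its values at $\pi_{n+1}$ and at $\pi$, we get

$$\tilde J(\pi_{n+1})\le\tilde J(\pi)+L\big[D_{\rm KL}(\pi\|\pi_n)-D_{\rm KL}(\pi\|\pi_{n+1})\big].$$

The choice $\pi=\pi_n$ shows that $\tilde J(\pi_n)$ is nonincreasing. Summing over $n<T$ and using $\tilde J\le J$,

$$\tilde J(\pi_T)\le J(\pi)+\frac LT\,D_{\rm KL}(\pi\|\pi_0)\qquad\text{for all }\pi\in\mathcal C.\tag{13}$$

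**Step 3: Comparison with an arbitrary channel.** Since $J(p\otimes p)=2s\operatorname{Tr}\Sigma$, it suffices to compare with channels satisfying $J(\pi)\le2s\operatorname{Tr}\Sigma$. These have $\mathbb E\|Y\|^2\le6\operatorname{Tr}\Sigma$, but their output laws may be singular.

Let $\pi'$ have output $Y'=\sqrt{1-1/T}\,Y+X'/\sqrt T$, where $X'\sim p$ is independent of $(X,Y)$. This operation preserves $p$, so it increases neither $I$ nor $d$. By convexity of the squared norm, it increases the MSE by at most $2\operatorname{Tr}\Sigma/T$. Thus

$$J(\pi')\le J(\pi)+\frac{2s\operatorname{Tr}\Sigma}T\le3s\operatorname{Tr}\Sigma .\tag{14}$$

Let $q'$ be the law of $Y'$. Conditioning on $Y$ and using convexity gives $D_{\rm KL}(q'\|p)\le\frac N2\log T+3\operatorname{Tr}\Sigma/\lambda_{\min}$. So $\pi'\in\mathcal C$. Since $Kp\le1$,

$$D_{\rm KL}(\pi'\|\pi_0)\le\mathcal L_s(\pi')+D_{\rm KL}(q'\|p)\le3s\operatorname{Tr}\Sigma+\frac N2\log T+\frac{3\operatorname{Tr}\Sigma}{\lambda_{\min}}.\tag{15}$$

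**Step 4: Return to $J$.** Put $\delta=\int\nu$ and $\bar u=\max\{u_T,\epsilon\}$. The output density ratio of $\hat\pi$ is $\hat u=\bar u/(1+\delta)$. Since $\hat\pi$ mixes $\pi_T$ with a product law,

$$I(\hat\pi)\le I(\pi_T),\qquad\mathrm{MSE}(\hat\pi)\le\mathrm{MSE}(\pi_T)+\int(\operatorname{Tr}\Sigma+\|y\|^2)\,d\nu .$$

Convexity of $f$ gives $f(\hat u)\le f(\bar u)+\delta\hat u^{1-\alpha}$, and Jensen's inequality gives $\int\hat u^{1-\alpha}dp\le1$. Convexity of $\tilde f$ and (11) give $tf(\bar u)\le t\tilde f(u_T)-L(\epsilon-u_T)_+$. Together with $\nu\le p$, these bounds yield

$$\begin{aligned}J(\hat\pi)-\tilde J(\pi_T)&\le\int\big(t+s\operatorname{Tr}\Sigma+s\|y\|^2-L\big)\,d\nu\\&\le s\,\mathbb E\big(\|X\|^2-2\operatorname{Tr}\Sigma-4\lambda_{\max}\log T\big)_+ .\end{aligned}$$

Now use $y_+\le c\,e^{y/c-1}$ with $c=4\lambda_{\max}$, and

$$\mathbb E\,e^{\|X\|^2/c}=\prod_i(1-2\lambda_i/c)^{-1/2}\le e^{2\operatorname{Tr}\Sigma/c}.$$

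This gives

$$J(\hat\pi)-\tilde J(\pi_T)\le\frac{4s\lambda_{\max}}{eT}\le\frac{2s\operatorname{Tr}\Sigma}T.\tag{16}$$

Apply (13) to $\pi'$, combine it with (14)–(16), and take the infimum over $\pi$. Since $4s\operatorname{Tr}\Sigma\le2L$ and $3s\operatorname{Tr}\Sigma+2\le2L$, the stated bound follows. ∎

## References

[1] G. Serra, P. A. Stavrou, and M. Kountouris, "On the computation of the Gaussian rate-distortion-perception function," *IEEE J. Sel. Areas Inf. Theory*, vol. 5, pp. 314–330, 2024. Statement numbers refer to arXiv:2311.09190, November 2023.

[2] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019.

[3] L. Theis and A. B. Wagner, "A coding theorem for the rate-distortion-perception function," in *ICLR Neural Compression Workshop*, 2021.

[4] G. Zhang, J. Qian, J. Chen, and A. Khisti, "Universal rate-distortion-perception representations for lossy compression," in *Proc. NeurIPS*, 2021.

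[5] J. Qian *et al.*, "Rate-distortion-perception tradeoff for Gaussian vector sources," *IEEE J. Sel. Areas Inf. Theory*, vol. 6, pp. 1–17, 2025.

[6] M. V. Sourla, G. Serra, P. A. Stavrou, and M. Kountouris, "Analyzing α-divergence in Gaussian rate-distortion-perception theory," in *Proc. IEEE SPAWC*, 2024.

[7] P. A. Stavrou, G. Serra, and M. Kountouris, "Rate-distortion-perception theory: Redefining the fundamental limits of information representation," arXiv:2607.17232, 2026.

[8] G. Serra, P. A. Stavrou, and M. Kountouris, "Alternating minimization schemes for computing rate-distortion-perception functions with f-divergence perception constraints," *IEEE Trans. Inf. Theory*, vol. 71, no. 11, pp. 9100–9115, 2025.

[9] C. Chen, L. Chen, X. Niu, and H. Wu, "A convergent primal-dual algorithm for computing rate-distortion-perception functions," arXiv:2508.13486, 2025.

[10] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

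[11] V. Kostina, Y. Polyanskiy, and S. Verdú, "Variable-length compression allowing errors," *IEEE Trans. Inf. Theory*, vol. 61, no. 8, 2015.

[12] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[13] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, no. 2, 2017.

[14] P.-C. Aubin-Frankowski, A. Korba, and F. Léger, "Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM," in *Proc. NeurIPS*, 2022.

[15] K. He, J. Saunderson, and H. Fawzi, "A Bregman proximal perspective on classical and quantum Blahut–Arimoto algorithms," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[16] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, no. 7, 2014.

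[17] F. Nielsen, "Two tales for a geometric Jensen–Shannon divergence," arXiv:2508.05066, 2025.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[19] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, vol. 25, 2015.

[20] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, 2000.
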